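# Average partial effect estimation under a sharp product condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The average partial effect summarises the influence of a continuous predictor by the mean slope of the regression function. Its doubly robust estimator needs the conditional score of that predictor. Klyne and Shah considered a location–scale model whose noise is sub-Gaussian with a Lipschitz score. They bounded the mean squared error for the conditional score by the sum of the errors for the location, the scale and a univariate score. The last of these has minimax order $n^{-2/5}$, so in the worst case their theory asks for a regression mean squared error of $o(n^{-3/5})$.

We show that the univariate term can be removed. When the score of the residuals is read off a fine histogram of the evaluation fold, the estimator attains the nonparametric efficiency bound provided that the regression error times the sum of the location and scale errors is $o(n^{-1})$. For procedures that treat the regressions as black boxes this condition is also necessary, even if the noise distribution is known. We further determine the best constant in the location–scale score bound, and hence exactly which noise distributions admit such a bound. Neither sub-Gaussianity nor a Lipschitz score is required: our results cover Cauchy, Student, logistic and Gumbel noise, as well as the density proportional to $e^{-x^4}$.

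## 1. Introduction

Suppose that we wish to describe by one number how a response $Y$ varies with a continuous predictor $X$ when further predictors $Z$ are held fixed. If we do not want to model $f(x,z):=\mathbb E(Y\mid X=x,Z=z)$ parametrically, a standard choice is the average partial effect
$$\theta:=\mathbb E\{f'(X,Z)\},$$
where a prime denotes differentiation in $x$. It equals the coefficient of $X$ when $f$ is partially linear, and has long been used in index models (Härdle and Stoker, 1989; Powell et al., 1989).

The efficient influence function for $\theta$, found by Newey and Stoker (1993), involves $f$ and the conditional score $\rho(x,z):=\partial_x\log p(x\mid z)$. Double machine learning (Chernozhukov et al., 2018) gives root-$n$ inference when the mean squared errors $A_f$ and $A_\rho$ for these two functions have product $o(n^{-1})$. The difficulty lies with $\rho$, whose nonparametric estimation is much less routine than regression. Some authors have responded by changing the estimand (Hines et al., 2021).

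The work closest to ours is Klyne and Shah (2023), henceforth KS. They smooth an arbitrary regression estimate so that it can be differentiated, and adopt the model
$$X=m(Z)+\sigma(Z)\varepsilon,\qquad \varepsilon\text{ independent of }Z. \tag{1}$$
After estimating $m$ and $\sigma$, with errors $A_m$ and $A_\sigma$, they estimate the univariate score of the scaled residuals, with error $A_{\hat\varepsilon}$. Their main result (KS, Thm. 7) is that
$$A_\rho=O_P(A_m+A_\sigma+A_{\hat\varepsilon}). \tag{2}$$
It requires $\varepsilon$ to be sub-Gaussian with a Lipschitz score, the location error to be uniformly bounded, and the scale error to lie uniformly below a small constant. The resulting condition for inference is
$$A_f\,(A_m+A_\sigma+A_{\hat\varepsilon})=o_P(n^{-1}). \tag{3}$$

The third term in (3) is not negligible. For univariate sub-Gaussian densities with Lipschitz scores, the minimax risk of score estimation is of order $n^{-2/5}$ up to logarithmic factors (Wibisono et al., 2024, Thms. 1 and 3). At this rate, (3) requires $A_f=o_P(n^{-3/5})$ even when $m$ and $\sigma$ are known.

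Two lines of work suggest that better is possible. Undersmoothed nuisance estimates can give less bias than a product of mean squared errors indicates (Hirano et al., 2003; Newey and Robins, 2018; McClean et al., 2024). Black-box fits can also be corrected by a further low-dimensional regression (Benkeser et al., 2017; Bonvini et al., 2024; van der Laan et al., 2024). Our estimator draws on both ideas. The latter papers regress on fitted nuisance values and place conditions on the resulting regression functions. We regress on the scaled residual of $X$, and derive the regularity that we need from (1).

Limits on such improvements have been studied in the structure-agnostic framework of Balakrishnan et al. (2023). Jin and Syrgkanis (2025) prove product lower bounds for many functionals, including weighted average derivatives, but do not impose (1). That restriction can matter: in the partially linear model, independent non-Gaussian treatment noise allows the product rate to be beaten (Jin et al., 2025).

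### 1.1. Contributions and organisation of the paper

Our main result, Theorem 6, replaces (3) by
$$A_f\,(A_m+A_\sigma)=o_P(n^{-1}). \tag{4}$$
Mean squared errors of $o_P(n^{-1/2})$ for the three regressions therefore suffice. If $m$ and $\sigma$ are estimated at the parametric rate, $A_f$ may tend to zero arbitrarily slowly. Theorem 7 shows that (4) cannot be weakened in the structure-agnostic sense.

Section 2 introduces the estimator and gives an expansion that does not assume (1). Section 3 extends the resmoothing result of KS, replacing a Lipschitz score by a fourth moment condition and a bounded second derivative of $f$ by a Hölder first derivative. Section 4 gives a non-asymptotic form of (2) with the best constant, and so a necessary and sufficient condition on the noise. Section 5 combines these results and states the lower bound, and Section 6 discusses their limitations. The proofs are in the appendices.

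### 1.2. Notation

We observe $n$ independent copies of $(Y,X,Z)\sim P$, with values in $\mathbb R\times\mathbb R\times\mathcal Z$ for a measurable space $\mathcal Z$. Let $\mathcal P_0$ be the set of distributions for which $p(\cdot\mid z)$ is positive and continuously differentiable, $\rho(\cdot,z)$ and $f(\cdot,z)$ are locally absolutely continuous, and $\mathbb E f'(X,Z)^2<\infty$. Dependence on $P$ is usually suppressed.

The symbols $o_{\mathcal P}$ and $O_{\mathcal P}$ denote stochastic orders that hold uniformly over a class $\mathcal P$, which may depend on $n$. We write $\mathbb E_D$ for expectation over a new observation with the training data $D$ held fixed, and $\|\cdot\|_q$ for the corresponding $L^q$ norm.

## 2. Doubly robust estimator with an in-fold score

Split the data into a fixed number $K\ge2$ of folds, each of size $N=n/K$. For a given fold, use the data $D$ outside it to fit functions $\hat f$, $\hat m$ and $\hat\sigma>0$. Define
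$$T:=\frac{X-\hat m(Z)}{\hat\sigma(Z)},\qquad R:=\frac{Y-\hat f(X,Z)}{\hat\sigma(Z)},\qquad S:=\hat\sigma(Z)\rho(X,Z).$$
Given $D$, the variable $S$ is the conditional score of $T$ given $Z$. The next result is the classical fact that a marginal score is the conditional expectation of a conditional score (Blachman, 1965), which also underlies denoising score matching (Vincent, 2011).

**Proposition 1.** *Suppose that $\mathbb E_DS^2<\infty$. Given $D$, the variable $T$ has a positive, absolutely continuous density $q$, whose score $r:=q'/q$ satisfies $r(T)=\mathbb E_D(S\mid T)$. Setting*
$$A_\perp:=\mathbb E_D\{S-r(T)\}^2,$$
*we have for every measurable $\tilde r:\mathbb R\to\mathbb R$ that*
$$\mathbb E_D\{S-\tilde r(T)\}^2=A_\perp+\mathbb E_D\{r(T)-\tilde r(T)\}^2. \tag{5}$$

Thus $A_\perp$ is the error left when the univariate score is known exactly. We now construct an estimator whose bias involves only $A_\perp$.

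Put $h:=N^{-1/4}$. For $j\in\mathbb Z$ define knots, cells and cell lengths by
$$t_j:=jh(1+|j|h),\qquad I_j:=[t_j,t_{j+1}),\qquad \ell_j:=t_{j+1}-t_j=h(1+|2j+1|h).$$
Let $N_j$ be the number of residuals $T_i$ *from the evaluation fold* that fall in $I_j$, and let $H_j:=N_j/(N\ell_j)$. Set
$$\hat q_j:=\frac{\ell_jH_{j-1}+\ell_{j-1}H_j}{\ell_{j-1}+\ell_j},\qquad \hat r(t):=\frac{N(\hat q_{j+1}-\hat q_j)}{N_j}\quad\text{for }t\in I_j. \tag{6}$$
Here $\hat q_j$ is the value at $t_j$ of the frequency polygon (Scott, 1985). We only evaluate $\hat r$ in occupied cells. For each observation, using the functions that belong to its fold, let
$$\hat\phi_i:=\hat f'(X_i,Z_i)-\hat r(T_i)R_i,$$
and define
$$\hat\theta:=\frac1n\sum_{i=1}^n\hat\phi_i,\qquad \hat\Sigma:=\frac1n\sum_{i=1}^n(\hat\phi_i-\hat\theta)^2. \tag{7}$$

These formulae have the same form as those of KS, who train the univariate score on $D$. To see why the change of sample matters, let $\bar R_j$ be the mean of the $R_i$ in cell $j$, with $\bar R_j:=0$ for an empty cell. Within a fold, summation by parts gives
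$$-\frac1N\sum_i\hat r(T_i)R_i=\sum_j(\bar R_j-\bar R_{j-1})\,\hat q_j.$$
The correction term is therefore also a direct estimate of the average slope of $\mathbb E_D(R\mid T=t)$. It removes the part of the regression error that depends on $T$ alone, which is the only part that can correlate with an error in $r$.

### 2.1. Uniform asymptotic properties

The nonparametric efficient influence function and its variance are
$$\psi:=f'(X,Z)-\rho(X,Z)\{Y-f(X,Z)\}-\theta,\qquad \Sigma:=\mathbb E\psi^2.$$
Write $\dot S:=\hat\sigma^2(Z)\rho'(X,Z)$ and
$$A_f:=\|f-\hat f\|_2^2,\qquad A_{f'}:=\|f'-\hat f'\|_2^2,\qquad B_f:=\|f-\hat f\|_\infty,$$
$$J:=\mathbb E_D\{(1+T^2)(S^4+\dot S^2)\}.$$
In statements about $\hat\theta$, each such quantity stands for its maximum over the $K$ folds.

**Theorem 2.** *Suppose that the following hold over $\mathcal P\subset\mathcal P_0$.*

*(i) For some $c,C,\eta>0$, we have $\operatorname{Var}(Y\mid X,Z)\le C$, $\Sigma\ge c$ and $\mathbb E|\psi|^{2+\eta}\le C$.*

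*(ii) We have $\|1/\hat\sigma\|_\infty=O_{\mathcal P}(1)$, $J=O_{\mathcal P}(1)$ and $A_\perp=o_{\mathcal P}(1)$.*

*(iii) Each $\hat f(\cdot,z)$ is locally absolutely continuous, $B_f=o_{\mathcal P}(n^{1/16})$, $B_f^2A_f=o_{\mathcal P}(1)$ and $A_{f'}=o_{\mathcal P}(1)$.*

*Then $\hat\Sigma=\Sigma+o_{\mathcal P}(1)$ and*
$$\hat\theta-\theta=\frac1n\sum_{i=1}^n\psi_i+O_{\mathcal P}\big(\sqrt{A_fA_\perp}\big)+o_{\mathcal P}(n^{-1/2}). \tag{8}$$
*If also $A_fA_\perp=o_{\mathcal P}(n^{-1})$, then with $\Phi$ the standard normal distribution function,*
$$\sup_{P\in\mathcal P}\sup_{t\in\mathbb R}\Big|\mathbb P_P\big\{\sqrt{n/\Sigma}\,(\hat\theta-\theta)\le t\big\}-\Phi(t)\Big|\to0, \tag{9}$$
*and the same holds with $\hat\Sigma$ in place of $\Sigma$.*

By (5), the bias bound in (8) is the one that an oracle would obtain with the best possible univariate function $\tilde r$. The theorem does not assume (1). A departure from that model affects the bias bound through $A_\perp$. The next two sections verify conditions (iii) and (ii) in turn.

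## 3. Resmoothing

Let $\tilde f$ be any locally bounded regression estimate trained on $D$, for example a tree ensemble. Following KS, we smooth it in $x$. For $b>0$ let
$$(\mathsf K_b\tilde f)(x,z):=\frac1{2b}\int_{x-b}^{x+b}\tilde f(t,z)\,dt,$$
whose derivative is a central difference quotient of $\tilde f$.

Given $b_n\in(0,1)$, let $b(z)$ be the largest $b\in\{b_n,b_n/2,b_n/4,\dots\}$ for which
$$\operatorname*{ess\,sup}_x|(\mathsf K_b\tilde f-\tilde f)(x,z)|\le\log(1/b_n), \tag{10}$$
with $b(z):=b_n$ if there is none. We set $\hat f(x,z):=(\mathsf K_{b(z)}\tilde f)(x,z)$.

**Theorem 3.** *Let $n^{-1}\le a_n\to0$ and $\kappa\in(0,1]$. Suppose that the following hold over $\mathcal P\subset\mathcal P_0$.*

*(i) We have $\|f-\tilde f\|_\infty=O_{\mathcal P}(1)$ and $\|f-\tilde f\|_2^2=O_{\mathcal P}(a_n)$.*

*(ii) We have $\sup_{P\in\mathcal P}\mathbb E\rho^4(X,Z)<\infty$.*

*(iii) We have $|f'(x,z)-f'(y,z)|\le C_P(z)|x-y|^\kappa$, where $\sup_{P\in\mathcal P}\mathbb EC_P^2(Z)<\infty$.*

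*If $a_n=o(b_n^2)$ and $b_n^{2+2\kappa}=O(a_n)$, then $A_f=O_{\mathcal P}(a_n)$ and condition (iii) of Theorem 2 holds.*

For $\kappa=1$ and $a_n=n^{-\alpha}$, we recover the range of bandwidths in KS (Thm. 3). The check (10) is needed only to accommodate unbounded $C_P$. When $C_P$ is uniformly bounded, $b(z)\equiv b_n$ with probability tending to one, and the check may be omitted.

## 4. Score estimation

We now assume (1), where $\varepsilon$ has a positive, locally absolutely continuous density $p_e$ whose score $\rho_e$ satisfies $\mathbb E\rho_e^2(\varepsilon)<\infty$. No moments of $\varepsilon$ are assumed, and any convention may be used to fix its location and scale. Write
$$u(z):=\frac{\hat m(z)-m(z)}{\sigma(z)},\qquad s(z):=\frac{\hat\sigma(z)}{\sigma(z)},$$
$$A_m:=\mathbb E_Du^2(Z),\qquad A_\sigma:=\mathbb E_D\{s(Z)-1\}^2.$$
Given any univariate score estimate $\tilde r$ trained on $D$, the conditional score estimate of KS is $\tilde\rho(X,Z):=\tilde r(T)/\hat\sigma(Z)$. The errors appearing in (2) are $A_\rho:=\|\rho-\tilde\rho\|_2^2$ and $A_{\hat\varepsilon}:=\|r(T)-\tilde r(T)\|_2^2$.

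### 4.1. The best constant for location–scale families

For a set $\mathcal U\subset\mathbb R\times(0,\infty)$ containing $(0,1)$ and at least one other point, define
$$\lambda(\mathcal U):=\sup_{(u,s)\in\mathcal U\setminus\{(0,1)\}}\frac{\mathbb E\big\{s\rho_e(\varepsilon)-\rho_e\big((\varepsilon-u)/s\big)\big\}^2}{u^2+(s-1)^2}\in[0,\infty].$$

**Theorem 4.** *If $(u(Z),s(Z))\in\mathcal U$ and $0<A_m+A_\sigma<\infty$, then*
$$\|\hat\sigma(\rho-\tilde\rho)\|_2^2=A_\perp+A_{\hat\varepsilon}\qquad\text{and}\qquad A_\perp\le\lambda(\mathcal U)(A_m+A_\sigma). \tag{11}$$
*Conversely, whether or not $\lambda(\mathcal U)$ is finite, there is a sequence of two-point distributions for $(u(Z),s(Z))$ on $\mathcal U$ along which*
$$A_m+A_\sigma\to0\qquad\text{and}\qquad \frac{A_\perp}{A_m+A_\sigma}\to\lambda(\mathcal U).$$

When $\hat\sigma$ is bounded above and away from zero, it follows that (2) holds for all fits with errors in $\mathcal U$ if and only if $\lambda(\mathcal U)<\infty$.

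### 4.2. Admissible noise distributions

From now on we take $\mathcal U=\{(u,s):|u|\le U,\ 1/M\le s\le M\}$, with $0<U\le\infty$ and $1<M<\infty$. The constant $\lambda(\mathcal U)$ is finite in each of the following cases.

*Lipschitz scores.* Let $\rho_e$ be $C_\rho$-Lipschitz, so that $\mathbb E\rho_e^2(\varepsilon)\le C_\rho$ (KS, Thm. 4; Chewi et al., 2025, Lem. 4). Suppose that $\varepsilon$ has mean zero and unit variance. Then $\mathbb E\{\varepsilon-(\varepsilon-u)/s\}^2=\{u^2+(s-1)^2\}/s^2$, so even for $U=\infty$,
$$\lambda(\mathcal U)\le2C_\rho+2M^2C_\rho^2. \tag{12}$$
This gives (2) without sub-Gaussianity, without a uniform bound on the location error, and without smallness of the scale error. In the location model, where $s\equiv1$, we obtain $A_\perp\le C_\rho^2A_m$ with no moment condition.

*Heavy tails.* Suppose that $\rho_e$ and $(1+|x|)\rho_e'(x)$ are bounded by $C$. Then
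$$|s\rho_e(x)-\rho_e((x-u)/s)|\le C(|s-1|+|\log s|+|u|/s),$$
so again we may take $U=\infty$. This covers the logistic distribution and all Student distributions, including the Cauchy. KS simulate heteroscedastic logistic and $t_4$ noise, and note that their theory does not cover these cases.

*Scores that are not Lipschitz.* For $p_e\propto e^{-x^4}$, and for the Gumbel score $\rho_e(x)=e^{-x}-1$, the variable $(1+|\varepsilon|)\sup_{\mathcal U}|\rho_e'((\varepsilon-u)/s)|$ is square-integrable whenever $U<\infty$. The mean value theorem then gives $\lambda(\mathcal U)<\infty$.

Let $\mathcal N(\mathcal U,L)$ be the set of positive densities with a locally absolutely continuous score such that $\mathbb E\rho_e^2(\varepsilon)\le L$ and $\lambda(\mathcal U)\le L$. The next lemma shows that no further assumption on the noise is needed to control $J$.

**Lemma 5.** *There is a universal constant $C$ such that every $p_e\in\mathcal N(\mathcal U,L)$ satisfies*
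$$\mathbb E\big[(1+\varepsilon^2)\{\rho_e^4(\varepsilon)+\rho_e'(\varepsilon)^2\}\big]\le CL.$$

## 5. Inference for location–scale families

### 5.1. Main result

**Theorem 6.** *Fix $\mathcal U$ and $L$ as above. Suppose that the following hold over $\mathcal P\subset\mathcal P_0$.*

*(i) Condition (i) of Theorem 2 is satisfied.*

*(ii) Model (1) holds with $p_e\in\mathcal N(\mathcal U,L)$, and $\sigma$ is uniformly bounded away from zero.*

*(iii) With probability tending to one uniformly over $\mathcal P$, we have $(u(z),s(z))\in\mathcal U$ for all $z$. Moreover $A_m+A_\sigma=o_{\mathcal P}(1)$.*

*(iv) Conditions (i) and (iii) of Theorem 3 are satisfied, and $\hat f$ is the resmoothed estimate with a bandwidth permitted there.*

*Then the estimator (7) satisfies*
$$\hat\theta-\theta=\frac1n\sum_{i=1}^n\psi_i+O_{\mathcal P}\Big(\sqrt{a_n(A_m+A_\sigma)}\Big)+o_{\mathcal P}(n^{-1/2}).$$
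*In particular, if $a_n(A_m+A_\sigma)=o_{\mathcal P}(n^{-1})$, then (9) holds with either $\Sigma$ or $\hat\Sigma$.*

The distributional and boundedness assumptions of KS (Thms. 3 and 7) are a special case. Their bound on the scale error forces $|s-1|\le1/18$, so by (12) we may take $\kappa=1$, $U=\infty$ and $M=2$. KS also assume that the score error, weighted by $\operatorname{Var}(Y\mid X,Z)$, tends to zero. In its place we assume a bounded conditional variance and consistency of $\hat m$ and $\hat\sigma$.

To illustrate the gain, let $Z\in\mathbb R^p$, and suppose that $f$, $m$ and $\sigma$ are estimated at the usual rates for Hölder smoothness $\beta$. With $A_{\hat\varepsilon}$ of order $n^{-2/5}$, condition (3) needs $\beta>3(p+1)/4$. Condition (4) holds as soon as $\beta\ge(p+1)/2$.

### 5.2. A matching lower bound

Fix any $p_e\in\mathcal N(\mathcal U,L)$ whose score is locally Lipschitz, and fix the fitted functions $\tilde f=0$, $\hat m=0$ and $\hat\sigma=1$. Let $\mathcal Q(a,a_m,a_\sigma)$ consist of the distributions with the following properties.

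- The variable $Z$ is uniform on $[0,1]$, and $Y\in\{-1,1\}$.
- Model (1) holds with this $p_e$, and $(u(z),s(z))\in\mathcal U$ for all $z$.
- We have $|f|\le1/2$ and $|f'|\le1$, and $f'$ is $1$-Lipschitz in $x$.
- We have $\|f-\tilde f\|_2^2\le a$, $A_m\le a_m$ and $A_\sigma\le a_\sigma$.

When $a,a_m,a_\sigma\to0$ with $a\ge n^{-1}$, these classes satisfy the assumptions of Theorem 6. In the next result, an estimator $\check\theta$ may use $p_e$, the fitted functions and the three error bounds.

**Theorem 7.** *There is $c>0$, depending only on $p_e$ and $\mathcal U$, such that for all $n$, all $a\in[n^{-1},1]$ and all $a_m,a_\sigma\in[0,1]$,*
$$\inf_{\check\theta}\ \sup_{P\in\mathcal Q(a,a_m,a_\sigma)}\mathbb P_P\Big[|\check\theta-\theta|\ge c\big\{n^{-1/2}+\sqrt{a(a_m+a_\sigma)}\big\}\Big]\ge\frac14.$$
*Moreover, if the error bounds depend on $n$ and some estimator satisfies (9) over these classes, then $a(a_m+a_\sigma)=o(n^{-1})$.*

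Over these classes, the rate in Theorem 6 is therefore minimax, and the product condition is necessary and sufficient for (9). Knowledge of the noise distribution improves neither. The result holds for Gaussian and non-Gaussian noise alike, so the gains that Jin et al. (2025) find in the partially linear model do not extend to this problem.

## 6. Discussion

In a location–scale model, whether black-box inference on the average partial effect is possible depends on three regression errors. The residual score contributes no rate condition of its own.

The lower bound concerns procedures that know nothing about the dependence on $z$ beyond the accuracy of the fits. It does not rule out improvements that use smoothness in $z$, or the function class of the learner as in Gu et al. (2026). Also, $\Sigma$ is the efficiency bound of the nonparametric model, as in KS, and the bound within model (1) may be smaller. Finally, our results on inference are asymptotic, and we have not studied (6) numerically. Its cells were chosen to allow a complete analysis, and a smoother in-fold score may behave better in small samples.

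## Appendix A. Proofs in Section 2

### A.1. Proof of Proposition 1

Given $D$ and $Z=z$, the density of $T$ is
$$p_z(t):=\hat\sigma(z)\,p\big(\hat m(z)+\hat\sigma(z)t\mid z\big).$$
Regarding $S$ as a function of $(t,z)$, we have $p_z'=Sp_z$, so $\mathbb E_D\int|p_Z'|=\mathbb E_D|S|<\infty$.

An integrable, locally absolutely continuous function with an integrable derivative vanishes at $\pm\infty$. Hence $p_z(t)=\int_{-\infty}^tp_z'$ for almost every $z$. By Fubini's theorem, $q(t):=\mathbb E_Dp_Z(t)>0$ is absolutely continuous, with $q'(t)=\mathbb E_D\{S(t,Z)p_Z(t)\}$. Dividing by $q(t)$ gives $r(T)=\mathbb E_D(S\mid T)$. Identity (5) is Pythagoras' theorem, both sides being infinite if $\tilde r(T)\notin L^2$. ∎

This argument uses only positivity and local absolute continuity of $p(\cdot\mid z)$.

### A.2. Proof of Theorem 2

Fix a fold, write $\mathbb P_N$ for the average over it, and condition on $D$. By (ii), it suffices to work on events where $J$ and $\|1/\hat\sigma\|_\infty$ are bounded by a fixed constant. Put
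$$\Delta:=f-\hat f,\qquad \delta:=\Delta/\hat\sigma,\qquad \xi:=Y-f(X,Z),$$
so that $R=\delta+\xi/\hat\sigma$. As a function of $(t,z)$, $\delta$ has $t$-derivative $\Delta'$. We will use the bounds
$$\|\delta\|_4^4\le\|1/\hat\sigma\|_\infty^4B_f^2A_f=o_{\mathcal P}(1),\qquad \|r\|_4\le\|S\|_4\le J^{1/4}. \tag{13}$$

We first check the hypotheses of Lemma 8 below. Since $p_z''=(S^2+\dot S)p_z$, the argument of Section A.1 applied to $p_z'$ shows that $q'$ is absolutely continuous and that $(q''/q)(T)=\mathbb E_D(S^2+\dot S\mid T)$. By Jensen's inequality,
$$\mathbb E_D\big[(1+T^2)\{r^4+(q''/q)^2\}(T)\big]\le3J.$$

Let $g(t):=\mathbb E_D(R\mid T=t)$, so that $g(t)q(t)=\mathbb E_D\{\delta(t,Z)p_Z(t)\}$. The same argument applies to $\delta p_z$, whose derivative is $(\Delta'+S\delta)p_z$. It shows that $g$ is locally absolutely continuous and that
$$\mathbb E_D(\Delta'+S\delta)=0,\qquad g'(T)=\mathbb E_D\{\Delta'+(S-r)\delta\mid T\}. \tag{14}$$
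Therefore
$$\|g'\|_2\le A_{f'}^{1/2}+2J^{1/4}\|\delta\|_4=o_{\mathcal P}(1).$$
Finally, $\mathbb E_D(R^2\mid T)\le B^2:=(C+B_f^2)\|1/\hat\sigma\|_\infty^2$, and $B=o_{\mathcal P}(N^{1/16})$.

Lemma 8 and the conditional Markov inequality now give
$$\mathbb P_N(\hat rR)=\mathbb E_D(r\delta)+\mathbb P_N\{r(R-g)\}+o_{\mathcal P}(N^{-1/2}).$$
Using the first identity in (14), together with $\rho\xi=S\xi/\hat\sigma$, we obtain
$$\begin{aligned}\mathbb P_N\hat\phi-\theta-\mathbb P_N\psi={}&\mathbb E_D\{(S-r)\delta\}-(\mathbb P_N-\mathbb E_D)\Delta'\\&-\mathbb P_N\{(r-S)\xi/\hat\sigma\}-\mathbb P_N\{r(\delta-g)\}+o_{\mathcal P}(N^{-1/2}).\end{aligned}$$
The first term on the right is at most $\|1/\hat\sigma\|_\infty\sqrt{A_fA_\perp}$ in absolute value. The next three are averages of conditionally independent, mean-zero variables, with variances at most
$$A_{f'},\qquad C\|1/\hat\sigma\|_\infty^2A_\perp,\qquad \|r\|_4^2\|\delta\|_4^2$$
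respectively. Each of these is $o_{\mathcal P}(1)$. Averaging over the folds proves (8).

Since $A_f^2\le B_f^2A_f=o_{\mathcal P}(1)$, we deduce that $\hat\theta-\theta=o_{\mathcal P}(1)$. Moreover,
$$\hat\phi-\hat\theta-\psi=-\Delta'-(\hat r-r)R-(r-S)\xi/\hat\sigma-r\delta-(\hat\theta-\theta).$$
Every term on the right has empirical $L^2$ norm $o_{\mathcal P}(1)$. For the second this follows from (16), and for the others from the bounds just given. Thus $\hat\Sigma^{1/2}=(n^{-1}\sum_i\psi_i^2)^{1/2}+o_{\mathcal P}(1)$.

Along any sequence $P_n\in\mathcal P$, condition (i) gives the weak law for $n^{-1}\sum_i\psi_i^2$ and Lyapunov's central limit theorem for $(n\Sigma)^{-1/2}\sum_i\psi_i$. The remaining claims follow from Slutsky's lemma and the continuity of $\Phi$. ∎

### A.3. Auxiliary lemma

**Lemma 8.** *Let $(T_i,R_i)_{i=1}^N$, $N\ge4$, be independent copies of $(T,R)$. Suppose that $T$ has a positive, continuously differentiable density $q$, with $q'$ locally absolutely continuous and score $r$, such that*
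$$\mathbb E\big[(1+T^2)\{r^4+(q''/q)^2\}(T)\big]\le J_0.$$
*Suppose that $\mathbb E(R^2\mid T)\le B^2$, and that $g(t):=\mathbb E(R\mid T=t)$ is locally absolutely continuous with $\gamma^2:=\mathbb Eg'(T)^2<\infty$. Then $\hat r$ in (6) satisfies*
$$\mathbb E\big|\mathbb P_N(\hat rR)-\mathbb E(rg)-\mathbb P_N\{r(R-g)\}\big|\lesssim N^{-1/2}(\gamma+BN^{-1/16}), \tag{15}$$
$$\mathbb E\Big(\big[\mathbb P_N\{(\hat r-r)^2R^2\}\big]^{1/2}\Big)\lesssim BN^{-1/8}, \tag{16}$$
*where $\lesssim$ hides constants that depend only on $J_0$.*

*Proof.* **Step 1: the cells.** Let $I_j^+$ be the closure of $I_{j-1}\cup I_j\cup I_{j+1}$. Define
$$\pi_j:=\int_{I_j}q,\qquad \pi_j^+:=\int_{I_j^+}q,\qquad \bar q_j:=\max_{I_j^+}q,\qquad v_j:=\int_{I_j^+}|q'|,$$
$$J_j:=\int_{I_j^+}\{r^4+(q''/q)^2\}q,\qquad G_j:=\int_{I_j^+}g'^2q.$$
Adjacent cell lengths have ratio at most $2$ and differ by at most $2h^2$. For $t\in I_j^+$ we have $|t|\ge(|j|-2)_+^2h^2$, and so $h\le\ell_j\lesssim h(1+t^2)^{1/4}$. It follows that $\sum_jG_j\le3\gamma^2$ and
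$$\sum_j\ell_j^kJ_j\lesssim h^k\quad(k=2,3,4),\qquad \sum_j\ell_j^{-k}\lesssim h^{-k-1}\quad(k=4/3,\,2). \tag{17}$$
By Hölder's inequality,
$$v_j\le(\pi_j^+)^{3/4}J_j^{1/4}. \tag{18}$$

Call $j$ good if $\bar q_j\le2\min_{I_j^+}q$, and bad otherwise. Denote the two index sets by $\mathcal G$ and $\mathcal B$, and let $1_{\mathcal B}$ indicate that $T$ lies in a bad cell.

For bad $j$ we have $\bar q_j\le2v_j$, and hence $\pi_j^+\le10\ell_jv_j$. Substituting into (18) gives $v_j\lesssim\ell_j^3J_j$. By (17) and the Cauchy–Schwarz inequality,
$$\sum_{\mathcal B}(\bar q_j+v_j)\lesssim h^3,\qquad \sum_{\mathcal B}\pi_j\lesssim h^4,\qquad \mathbb E(r^21_{\mathcal B})\lesssim h^2. \tag{19}$$

For good $j$, the density is within constant factors of $\pi_j/\ell_j$ on $I_j^+$, and $\pi_j^+\lesssim\pi_j$. Since $r'=q''/q-r^2$, the Cauchy–Schwarz inequality bounds the oscillations of $g$ and $r$ over $I_j^+$ by
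$$\operatorname{osc}g\lesssim\ell_j(G_j/\pi_j)^{1/2},\qquad \operatorname{osc}r\lesssim\ell_j(J_j/\pi_j)^{1/2}. \tag{20}$$

Now put
$$w_j:=q(t_{j+1})-q(t_j),\qquad \hat w_j:=\hat q_{j+1}-\hat q_j,\qquad r_j:=w_j/\pi_j,\qquad \mu_j:=\mathbb E(R\mid T\in I_j).$$
Then $r_j$ and $\mu_j$ are the conditional means of $r(T)$ and $g(T)$ on $I_j$. We have $|\mu_j|\le B$, and $|r_j|\lesssim1/\ell_j$ for good $j$.

The mean of $\hat q_j$ is a weighted average of $q$ over $I_{j-1}\cup I_j$, and it equals $q(t_j)$ when $q$ is affine there. The first fact, and Taylor's theorem combined with the second, give for every $j$ and $k\in\{j,j+1\}$,
$$\mathbb E\hat q_k\le\bar q_j,\qquad |\mathbb E\hat w_j|\le v_j,\qquad |\mathbb E\hat q_k-q(t_k)|\lesssim\ell_j\int_{I_j^+}|q''|\le\ell_j(\pi_j^+J_j)^{1/2}. \tag{21}$$

We can also write $\hat w_j=\mathbb P_N\varphi_j$, where $\varphi_j$ is constant on cells, vanishes outside $I_j^+$, and satisfies $|\varphi_j|\lesssim1/\ell_j$. On $I_j$ itself,
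$$|\varphi_j|=\frac1{\ell_j}\Big|\frac{\ell_{j+1}}{\ell_j+\ell_{j+1}}-\frac{\ell_{j-1}}{\ell_{j-1}+\ell_j}\Big|\le\frac{4h^2}{\ell_j^2}. \tag{22}$$

**Step 2: the estimated score.** Let $\tilde\varphi_j:=\varphi_j-r_j1_{I_j}$ and
$$V:=\sum_{\mathcal G}\mathbb P_N\{(\hat r-r_j)^21_{I_j}\}=\sum_{j\in\mathcal G:\,N_j>0}\frac N{N_j}(\mathbb P_N\tilde\varphi_j)^2.$$
Let $\mathbf N$ and $\mathbf N'$ be the vectors of cell counts in samples of sizes $N$ and $N+1$, and let $\mathbf e_j$ be the $j$th unit vector. Comparing multinomial probabilities shows that, for any $F\ge0$,
$$\mathbb E\frac{F(\mathbf N)}{N_j+1}=\frac{\mathbb E\{F(\mathbf N'-\mathbf e_j)1(N_j'\ge1)\}}{(N+1)\pi_j}.$$
Take $F=(\mathbb P_N\tilde\varphi_j)^2$ with $j$ good, and let $c_j$ be the value of $\tilde\varphi_j$ on $I_j$. The numerator on the right is
$$N^{-2}\,\mathbb E\Big[\Big\{\sum_{i=1}^{N+1}\tilde\varphi_j(T_i)-c_j\Big\}^21(N_j'\ge1)\Big]\lesssim(\mathbb E\hat w_j-w_j)^2+\frac{\pi_j}{N\ell_j^2}.$$
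Here we used $\mathbb E\tilde\varphi_j^2\lesssim\pi_j/\ell_j^2$, $|c_j|\lesssim1/\ell_j$ and $\mathbb P(N_j'\ge1)\le(N+1)\pi_j$. Since $1/N_j\le2/(N_j+1)$ for $N_j\ge1$, (21) and (17) give
$$\mathbb EV\lesssim\sum_j\Big(\ell_j^2J_j+\frac1{N\ell_j^2}\Big)\lesssim h^2+\frac1{Nh^3}\lesssim N^{-1/4}. \tag{23}$$
By (20) and (17), we also have
$$\sum_{\mathcal G}\mathbb E\{(r-r_j)^21_{I_j}\}\lesssim h^2. \tag{24}$$

For the bad cells, $\mathbb P_N(\hat r^21_{\mathcal B})\le N(\sum_{\mathcal B}|\hat w_j|)^2$. By (19) and (21), the square root of this has mean $\lesssim N^{1/2}h^3=N^{-1/4}$. Combining this with (19), (23) and (24) shows that $\{\mathbb P_N(\hat r-r)^2\}^{1/2}$ has mean $\lesssim N^{-1/8}$. Jensen's inequality, conditionally on $T_1,\dots,T_N$, then gives (16).

**Step 3: the linear term.** We have $\mathbb P_N(\hat rR)=\sum_j\bar R_j\hat w_j=\Gamma_1+\Gamma_2-\Gamma_3+\Gamma_4$, where
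$$\begin{aligned}\Gamma_1&:=\sum_{\mathcal G}(\bar R_j-\mu_j)\hat w_j1(N_j>0),&\Gamma_2&:=\sum_j\mu_j\hat w_j,\\ \Gamma_3&:=\sum_{\mathcal G}\mu_j\hat w_j1(N_j=0),&\Gamma_4&:=\sum_{\mathcal B}(\bar R_j-\mu_j)\hat w_j.\end{aligned}$$
Given the cell labels of all the observations, the $R_i$ are independent, and those in cell $j$ have mean $\mu_j$ and second moment at most $B^2$. Hence $\mathbb E|\Gamma_4|\lesssim Bh^3$ by (19) and (21).

Let $\omega:=\sum_{\mathcal G}r_j(R-\mu_j)1_{I_j}(T)$. Then
$$\Gamma_1-\mathbb P_N\omega=\sum_{\mathcal G}\mathbb P_N\{(\hat r-r_j)(R-\mu_j)1_{I_j}\}.$$
By the same conditioning, its second moment is at most $B^2\mathbb EV/N\lesssim B^2N^{-5/4}$.

The variable $\omega-r(R-g)$ has mean zero. It equals $(r_j-r)(R-g)+r_j(g-\mu_j)$ on a good cell $I_j$, and $-r(R-g)$ on a bad cell. By (19), (20) and (24), its second moment is $\lesssim B^2h^2+\gamma^2$. Thus
$$\mathbb E|\Gamma_1-\mathbb P_N\{r(R-g)\}|\lesssim N^{-1/2}(\gamma+BN^{-1/8}). \tag{25}$$

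**Step 4: the centring term.** Since $q(t_j)\le\pi_j/h+v_j$, we have $\sum_jq(t_j)<\infty$. We may therefore sum by parts:
$$\Gamma_2-\sum_j\mu_jw_j=-\sum_j(\mu_j-\mu_{j-1})\{\hat q_j-q(t_j)\}.$$
By (19) and (21), the bad indices contribute $\lesssim Bh^3$ in $L^1$.

For good $j$, (20) gives $|\mu_j-\mu_{j-1}|\lesssim\ell_j(G_j/\pi_j)^{1/2}$. By (21) and (17), the mean of the sum over good indices is in absolute value
$$\lesssim\sum_j\ell_j^2(G_jJ_j)^{1/2}\lesssim h^2\gamma.$$
Up to an additive constant, that sum is a sample average in which each observation enters at most two of the $\hat q_j$. Its variance is therefore
$$\lesssim N^{-1}\sum_{\mathcal G}(\mu_j-\mu_{j-1})^2\pi_j/\ell_j^2\lesssim\gamma^2/N.$$

Next,
$$\mathbb E(rg)-\sum_j\mu_jw_j=\sum_j\int_{I_j}(g-\mu_j)\,r\,q.$$
A bad cell contributes at most $2Bv_j$. In a good cell we may replace $r$ by $r-r_j$, and (20) bounds the contribution by a multiple of $\ell_j^2(G_jJ_j)^{1/2}$. As $h^2=N^{-1/2}$, we conclude that
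$$\mathbb E|\Gamma_2-\mathbb E(rg)|\lesssim N^{-1/2}\gamma+BN^{-3/4}. \tag{26}$$

**Step 5: empty cells.** For good $j$, (18), (21) and (22) give
$$\begin{aligned}|\mathbb E\{\hat w_j1(N_j=0)\}|&=|\mathbb E\{\varphi_j(T)1(T\notin I_j)\}|\,(1-\pi_j)^{N-1}\\&\lesssim\big(\pi_j^{3/4}J_j^{1/4}+\pi_jh^2\ell_j^{-2}\big)e^{-N\pi_j}\\&\lesssim N^{-3/4}J_j^{1/4}+N^{-1}h^2\ell_j^{-2}.\end{aligned}$$
By Hölder's inequality and (17),
$$\sum_jJ_j^{1/4}\le\Big(\sum_j\ell_j^4J_j\Big)^{1/4}\Big(\sum_j\ell_j^{-4/3}\Big)^{3/4}\lesssim h^{-3/4}.$$
Hence $|\mathbb E\Gamma_3|\lesssim B\{(Nh)^{-3/4}+(Nh)^{-1}\}\lesssim BN^{-9/16}$.

Let $\Gamma_3^-$ be defined like $\Gamma_3$, but with the counts $N_j^-$ of the first $N-1$ observations and the same divisor $N$. The Efron–Stein inequality (Boucheron et al., 2013, Thm. 3.1) and symmetry give
$$\operatorname{Var}\Gamma_3\le N\,\mathbb E(\Gamma_3-\Gamma_3^-)^2.$$
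The $j$th summands of $\Gamma_3$ and $\Gamma_3^-$ differ only if $T_N\in I_j^+$ and $N_j^-=0$. Almost surely this happens for at most three $j$. The difference is then $\lesssim B(1+W_j)/(N\ell_j)$, where $W_j:=N_{j-1}^-+N_{j+1}^-$.

Expanding $W_j$ as a sum of indicators shows that, for good $j$,
$$\mathbb E\{(1+W_j)^21(N_j^-=0)\}\lesssim(1+N\pi_j)^2(1-\pi_j)^{N-3}.$$
Since $T_N$ is independent of the counts $N_j^-$, we obtain
$$\operatorname{Var}\Gamma_3\lesssim\frac{B^2}{N^2}\sum_j\ell_j^{-2}\,N\pi_j(1+N\pi_j)^2e^{-N\pi_j}\lesssim\frac{B^2}{N^2h^3}=B^2N^{-5/4}.$$
Therefore $\mathbb E|\Gamma_3|\lesssim BN^{-9/16}$. Together with (25), (26) and the bound on $\Gamma_4$, this proves (15). ∎

## Appendix B. Proof of Theorem 3

Write $\tilde\Delta:=f-\tilde f$. By (i), it suffices to work on the event $\|\tilde\Delta\|_\infty\le B_0$ for a fixed $B_0$. Take $n$ so large that $L_n:=\log(1/b_n)\ge4B_0$.

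Condition (iii) and the symmetry of the kernel give
$$|\mathsf K_bf-f|\le C_P(z)b^{1+\kappa},\qquad |(\mathsf K_bf)'-f'|\le C_P(z)b^\kappa. \tag{27}$$
So (10) holds whenever $C_P(z)b^{1+\kappa}\le L_n/2$. In particular it holds for some $b$ on the grid, which gives $B_f\le L_n+B_0$. If $b(z)<b_n$, then $2b(z)$ fails (10), and hence
$$b(z)^{-2}\le4\{2C_P(z)/L_n\}^{2/(1+\kappa)}. \tag{28}$$

We next bound the effect of a shift. Let $\zeta:=p(\cdot\mid z)^{1/4}$, so that $\zeta'=\rho\zeta/4$. For $|v|\le b_n$,
$$p(x-v\mid z)\le8p(x\mid z)+8|\zeta(x-v)-\zeta(x)|^4,$$
$$\int|\zeta(x-v)-\zeta(x)|^4\,dx\le b_n^4\int\zeta'^4=\frac{b_n^4}{256}\,\mathbb E(\rho^4\mid Z=z).$$
Therefore, for any measurable function $v$ with $|v(z)|\le b_n$,
$$\mathbb E_D\tilde\Delta^2(X+v(Z),Z)\le8\|\tilde\Delta\|_2^2+\tfrac1{32}B_0^2b_n^4\,\mathbb E\rho^4=:Q_n.$$
Since $b_n^4\le b_n^{2+2\kappa}=O(a_n)$, we have $Q_n=O_{\mathcal P}(a_n)$.

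Now $f-\hat f=(f-\mathsf K_{b(z)}f)+\mathsf K_{b(z)}\tilde\Delta$. Jensen's inequality and (27) give
$$A_f\le2b_n^{2+2\kappa}\,\mathbb EC_P^2+2Q_n=O_{\mathcal P}(a_n).$$
For almost every $x$, the derivative of $\mathsf K_b\tilde\Delta$ is $\{\tilde\Delta(x+b,z)-\tilde\Delta(x-b,z)\}/(2b)$. Treating the cases $b(Z)=b_n$ and $b(Z)<b_n$ separately, and using (28) in the second, we obtain
$$A_{f'}\le2b_n^{2\kappa}\,\mathbb EC_P^2+\frac{2Q_n}{b_n^2}+8B_0^2\,\mathbb E\big[\{2C_P(Z)/L_n\}^{2/(1+\kappa)}\big]=o_{\mathcal P}(1).$$
Finally, $L_n\le\log(1/a_n)\le\log n$ for large $n$. Hence $B_f=o_{\mathcal P}(n^{1/16})$ and $B_f^2A_f=o_{\mathcal P}(1)$. ∎

## Appendix C. Proofs relating to Section 4

### C.1. Proof of Theorem 4

Under (1),
$$T=\{\varepsilon-u(Z)\}/s(Z),\qquad S=s(Z)\rho_e(\varepsilon).$$
In particular $\mathbb E_DS^2<\infty$, and the identity in (11) is (5). Taking $\tilde r=\rho_e$ in (5), and using the independence of $\varepsilon$ and $Z$, gives
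$$A_\perp\le\mathbb E_D\Big\{s(Z)\rho_e(\varepsilon)-\rho_e\Big(\frac{\varepsilon-u(Z)}{s(Z)}\Big)\Big\}^2\le\lambda(\mathcal U)(A_m+A_\sigma).$$

For the converse, fix $(u,s)\in\mathcal U\setminus\{(0,1)\}$. Let $(u(Z),s(Z))$ equal $(u,s)$ with probability $w$, and $(0,1)$ otherwise. Then $A_m+A_\sigma=w\{u^2+(s-1)^2\}$.

Put $p_1(t):=sp_e(st+u)$. Given $T=t$, the variable $S$ takes the values $s\rho_e(st+u)$ and $\rho_e(t)$, with probabilities proportional to $wp_1(t)$ and $(1-w)p_e(t)$. Hence
$$\frac{A_\perp}w=\int\frac{(1-w)p_e(t)\,p_1(t)}{(1-w)p_e(t)+wp_1(t)}\{s\rho_e(st+u)-\rho_e(t)\}^2\,dt.$$
As $w\downarrow0$, the fraction increases to $p_1(t)$. By monotone convergence, the integral tends to $\mathbb E\{s\rho_e(\varepsilon)-\rho_e((\varepsilon-u)/s)\}^2$. Choose points $(u,s)$ approaching the supremum that defines $\lambda(\mathcal U)$, and for each a sufficiently small $w$. This gives the required sequence. ∎

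### C.2. Proof of Lemma 5

In the definition of $\lambda(\mathcal U)$, let $u\to0$ with $s=1$, and separately let $s\to1$ with $u=0$. Since $\rho_e$ is differentiable almost everywhere, Fatou's lemma gives
$$\mathbb E\rho_e'(\varepsilon)^2\le L,\qquad \mathbb E\{\rho_e(\varepsilon)+\varepsilon\rho_e'(\varepsilon)\}^2\le L.$$
With $W(x):=1+x^2$, it follows that $\mathbb E(W\rho_e'^2)\le5L$.

The fourth moment follows from a weighted form of an integration by parts in Lions and Villani (1995). Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $k\ge1$ put $\chi_k(x):=\chi(x/k)$. Then $|(\chi_k^4W)'|\le C_0\chi_k^2W^{1/2}$ for a universal constant $C_0$.

The quantity $F_k:=\mathbb E(\chi_k^4W\rho_e^4)$ is finite. Since $p_e'=\rho_ep_e$,
$$\begin{aligned}F_k=-\mathbb E\{(\chi_k^4W\rho_e^3)'\}&\le\mathbb E\big\{\chi_k^2W^{1/2}\rho_e^2\,\big(C_0|\rho_e|+3W^{1/2}|\rho_e'|\big)\big\}\\&\le F_k^{1/2}(C_0+3\sqrt5)\sqrt L.\end{aligned}$$
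Thus $F_k\le(C_0+3\sqrt5)^2L$. Fatou's lemma as $k\to\infty$ completes the proof. ∎

## Appendix D. Proofs relating to Section 5

### D.1. Proof of Theorem 6

Let $c_\sigma>0$ be a lower bound for $\sigma$. By Lemma 5, $\mathbb E\rho^4(X,Z)\le CL/c_\sigma^4$. Theorem 3 therefore gives $A_f=O_{\mathcal P}(a_n)$ and condition (iii) of Theorem 2.

On the event in (iii), we have $1/\hat\sigma\le M/c_\sigma$ and
$$1+T^2\le2M^2(1+\varepsilon^2)\{1+u^2(Z)\},\qquad S^4+\dot S^2=s^4(Z)\{\rho_e^4(\varepsilon)+\rho_e'(\varepsilon)^2\}.$$
Independence and Lemma 5 give $J\le2CLM^6(1+A_m)$. Theorem 4 gives $A_\perp\le L(A_m+A_\sigma)$; if $A_m+A_\sigma=0$, this holds because $S=\rho_e(T)$. Thus condition (ii) of Theorem 2 is satisfied, and that theorem gives the result. ∎

### D.2. Proof of Theorem 7

We use mixtures over randomly labelled cells, in the manner of Robins et al. (2009). Suppose that $\theta$ equals $\theta_0$ throughout one mixture and $-\theta_0$ throughout another, and that the two laws of the sample are within $1/2$ in total variation. Then every estimator has error at least $|\theta_0|$ with probability at least $1/4$ under some member of one of the mixtures. It suffices to construct three such pairs, with $|\theta_0|$ of orders $\sqrt{aa_m}$, $\sqrt{aa_\sigma}$ and $n^{-1/2}$.

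*The product terms.* Let $p_-:=p_e$. For $\zeta\ge0$, let $p_+$ be the density of $\zeta+\varepsilon$ in the location case, and of $(1+\zeta)\varepsilon$ in the scale case. Denote the two scores by $\rho_\pm$. For smooth, compactly supported $\varphi$, define
$$G(\zeta):=\int\varphi\,(\rho_+-\rho_-).$$
A change of variables shows that $G(0)=0$ and
$$G'(0)=\int\varphi'(x)\rho_e(x)\,dx\quad\text{(location)},\qquad G'(0)=\int\varphi'(x)\,x\rho_e(x)\,dx\quad\text{(scale)}.$$
The continuous function $\rho_e$ is not constant, since $p_e$ is integrable. Nor is $x\rho_e(x)$, which vanishes at zero but not everywhere. In each case we can therefore choose $\varphi$ with $G'(0)\ne0$. There are then $c_1>0$ and $\zeta_0\in(0,1]$ such that $|G(\zeta)|\ge c_1\zeta$ on $[0,\zeta_0]$.

Reduce $\zeta_0$ so that $(-\zeta_0,1)$ and $(0,1/(1+\zeta_0))$ lie in $\mathcal U$. Take $\zeta=\zeta_0\sqrt{a_m}$ in the location case and $\zeta=\zeta_0\sqrt{a_\sigma}$ in the scale case.

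Divide $[0,1]$ into $n^3$ equal intervals. Independently for each interval, toss a fair coin to label one half $+$ and the other half $-$. When $z$ has label $\pm$, give $X$ the conditional density $p_\pm$, and give $Y\in\{-1,1\}$ the conditional mean
$$f(x,z)=\pm\,\tau\varphi(x)/p_\pm(x).$$
The two mixtures correspond to $\tau=c_2\sqrt a$ and $\tau=-c_2\sqrt a$.

Because $p_e$ is positive and $p_e'$ is locally Lipschitz, the functions $\varphi/p_\pm$ are bounded with bounded, Lipschitz derivatives, uniformly in $\zeta\le\zeta_0$. For small enough $c_2$, every distribution constructed therefore lies in $\mathcal Q(a,a_m,a_\sigma)$. For every labelling, integration by parts gives
$$\theta=-\mathbb E(\rho f)=-\tau G(\zeta)/2.$$
Thus $\theta$ takes opposite values in the two mixtures, and $|\theta|\ge c_1c_2\zeta\sqrt a/2$.

Given the label $\pm$, the density of $(Y,X)$ is $\{p_\pm(x)\pm y\tau\varphi(x)\}/2$. Its average over the two labels is $\{p_+(x)+p_-(x)\}/4$, which does not involve $\tau$. If $Z_1,\dots,Z_n$ fall in distinct intervals, their labels are independent and fair, so the two mixtures have the same conditional law. The mixtures are therefore within $\binom n2n^{-3}\le1/(2n)$ in total variation.

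*The parametric term.* Take $m=0$ and $\sigma=1$. Choose a smooth, compactly supported $\varphi_0$ with $\mathbb E\varphi_0'(\varepsilon)\ne0$, and let $f=\pm c_3n^{-1/2}\varphi_0(x)$. For small $c_3$, both distributions lie in the class, since $a\ge n^{-1}$. The Kullback–Leibler divergence between the two laws of the sample is $O(c_3^2)$, so Pinsker's inequality makes their total variation distance at most $1/2$. Here $|\theta|$ is of order $n^{-1/2}$. The largest of the three separations gives the first claim.

*Necessity of the product condition.* Suppose that $na(a_m+a_\sigma)$ is bounded away from zero along a subsequence. For each $n$ in it, use whichever of the first two constructions has the larger separation. Then $\sqrt n|\theta|$ is bounded away from zero, while $\Sigma$ is bounded above.

If $\check\theta$ satisfied (9), there would be $c_4>0$ such that $\mathbb P(\check\theta\le0)$ is eventually at most $1/2-c_4$ under one mixture and at least $1/2+c_4$ under the other. This contradicts the total variation bound $1/(2n)$. ∎
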